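\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[A short proof of the $\mathcal W_\infty$ matching theorem]{A short proof of the matching theorem for $\mathcal W_\infty$-transport with discrete target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note we give a short, self-contained proof of a theorem of Bansil and Kitagawa: a probability measure can be coupled to a finitely supported one at $\infty$-transport cost at most $\omega$ exactly when a certain weighted bipartite graph has a perfect matching, and the coupling can be induced by a map if the source has no atoms. The proof consists of one greedy construction and one observation about push-forwards. Arbitrary sources are reduced to atomless ones, and no theorem on the range of an atomless measure is quoted.
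\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem Statement}
This paper concerns the correspondence, found by Bansil and Kitagawa \cite{BK}, between $\mathcal W_\infty$-transport to a finite set and matchings in a finite graph. We give a simpler proof of it in the same generality, with no assumption on the source space and only measurability of the cost.

The setting is the following. We are given a probability space $(X,\mu)$, a probability measure $\nu$ with finite support $Y$, and a measurable function $c:X\times Y\to\mathbb R$. A \emph{transport plan} is a probability measure on $X\times Y$ with left marginal $\mu$ and right marginal $\nu$, and $\Pi(\mu,\nu)$ is the set of all plans. A plan is \emph{induced by a map} if it equals $(\Id,T)_\#\mu$ for a measurable $T:X\to Y$. The \emph{$\infty$-transport cost} of $\pi$ is $\esssup_\pi c$, so it is at most $\omega$ exactly when $\pi(\{c>\omega\})=0$. The \emph{$\mathcal W_\infty$-optimal transport problem} asks for a plan attaining
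\begin{equation}\label{eqn: problem}
\mathcal W^c_\infty(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\esssup_\pi c .
\end{equation}

In \cite{BK} the cost is written $\|c\|_{L^\infty(\pi)}$ and is used in the sense just described. The two expressions agree when $c\ge0$. To treat the literal norm of a signed $c$, replace $c$ by $|c|$ throughout, including in the graph below.

\subsection{Main results}
We first recall the graph and the notion of matching from \cite{BK}.

\begin{defin}
For $\omega\in\mathbb R$, the set of targets available to $x\in X$ is
\[
\Phi(x)=\Phi_\omega(x):=\{y\in Y\mid c(x,y)\le\omega\}.
\]
The map $\Phi:X\to2^Y$ is measurable, since each fiber $X_A:=\{x\mid\Phi(x)=A\}$ is a finite intersection of sets $\{c(\cdot,y)\le\omega\}$ and their complements. The \emph{$\omega$-transport graph} $G_\omega$ has a left vertex of weight $\mu(X_A)$ for each $A\in2^Y$, and a right vertex of weight $\nu(\{y\})$ for each $y\in Y$. Its edges are the pairs $(A,y)$ with $y\in A$.
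\end{defin}

\begin{defin}
A \emph{perfect matching} of $G_\omega$ is a function $M:2^Y\times Y\to[0,\infty)$ that vanishes off the edges and whose sum over the edges at each vertex is the weight of that vertex. Equivalently, $M$ is a probability measure on $2^Y\times Y$ that has marginals $\Phi_\#\mu$ and $\nu$ and gives no mass to the non-edges.
\end{defin}

The result to be proved is \cite[Theorem 1.5]{BK}.

\begin{thm}[Bansil--Kitagawa]\label{thm: main}
For every $\omega\in\mathbb R$, the following are equivalent.
\begin{enumerate}
\item Some transport plan has $\infty$-transport cost at most $\omega$.
\item The graph $G_\omega$ has a perfect matching.
\end{enumerate}
When these hold and $\mu$ has no atoms, the plan in \textup{(1)} can be chosen to be induced by a map.
\end{thm}

As in \cite{BK}, the proof shows that \emph{every} perfect matching $M$ comes from such a plan $\pi$, through $M(A,y)=\pi(X_A\times\{y\})$. We also recover \cite[Corollary 1.6]{BK}, in a form that does not presuppose an optimal plan.

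\begin{cor}\label{cor: optimal}
The infimum in \eqref{eqn: problem} is attained. If $\mu$ has no atoms, it is attained by a plan induced by a map.
\end{cor}

Both statements are proved in Section \ref{sec: proofs}. The original proof of the theorem has three parts. It passes from a plan to a matching, then from a matching to a plan built out of normalized product measures, and finally from a matching to a map, by quoting Sierpi\'nski's theorem that an atomless measure takes all intermediate values. The marginals and the support condition are checked anew in each part.

Here only the map is constructed. A plan for an arbitrary source is obtained by projecting a map on the atomless space $X\times[0,1]$, so the second and longest part of the original proof is not needed. The three verifications are replaced by the single equivalence \eqref{eqn: key}. The map itself is found by assigning mass greedily, on all the sets $X_A$ and for all targets at once, with the entries of $M$ as upper bounds. This calls only for sets of small measure, which the definition of an atomless measure supplies, rather than for sets of prescribed measure.

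\subsection{Literature review}
We mention only the work nearest to the argument. For the general $\mathcal W_\infty$ problem and its optimal maps, see \cite{CDPJ,Jylha}. The closest work is \cite{BK}, from which we take the statement, the sets $X_A$, and the formula that turns a plan into a matching. We know of no other published proof of the theorem in this form.

Related correspondences appear in other fields. Artstein \cite{Artstein} characterized the laws of selections of a random set by inequalities of Hall type, and Galichon and Henry \cite{GH} used flows between subsets of a finite set and their elements for the same purpose. Koperberg \cite{Koperberg} compares couplings and matchings when both spaces are finite. Bollob\'as and Varopoulos \cite{BV} proved a version of Hall's theorem for atomless measures. Pittman's treatment of its finite case \cite{Pittman} uses the same cells as \cite{BK}, together with the theorems of Hall and Sierpi\'nski.

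The devices used below are classical, and our contribution is only their arrangement into a shorter proof. The statement of Lemma \ref{lem: greedy} is known: it is the finite case of the saturation property studied by Keisler and Sun \cite{KS}. Its proof is the exhaustion argument commonly used for Sierpi\'nski's theorem (\cite{Sierpinski}; see \cite[\S215]{Fremlin}), applied to partially defined maps in place of sets. Adjoining a uniform variable is the randomization familiar from the transfer theorem of probability \cite[Theorem 6.10]{Kallenberg}. None of these results is invoked in the proofs.

\section{Proofs of main results}\label{sec: proofs}

Recall that a measure has \emph{no atoms} if every set of positive measure splits into two measurable sets of positive measure. By repeatedly keeping the smaller part, we see that such a set has subsets of arbitrarily small positive measure. We begin with the construction.

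\begin{lem}\label{lem: greedy}
Let $(Z,\lambda)$ be a probability space with no atoms, let $F:Z\to2^Y$ be measurable, and let $M$ be a probability measure on $2^Y\times Y$ with left marginal $F_\#\lambda$. Then $M=(F,T)_\#\lambda$ for some measurable $T:Z\to Y$.
\end{lem}

\begin{proof}
Call a measurable map $T:D\to Y$, defined on a measurable set $D\subset Z$, \emph{admissible} if
\[
M_T(A,y):=\lambda(\{z\in D\mid F(z)=A,\ T(z)=y\})\le M(A,y)\qquad\text{for all }A,y.
\]
Let $T_0$ be the empty map. Among the admissible extensions of $T_{n-1}$, choose $T_n$ so that the measure of its domain is within $1/n$ of the supremum. The union $T:D\to Y$ of the $T_n$ is admissible, by continuity of $\lambda$ from below. An admissible extension of $T$ extends every $T_{n-1}$, so its domain has measure at most $\lambda(D)+1/n$ for all $n$. It therefore adds only a null set to $D$.

Suppose that $\delta:=M(A,y)-M_T(A,y)>0$ for some $(A,y)$. Then
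\[
\lambda(\{F=A\}\cap D)=\sum_{y'\in Y}M_T(A,y')<\sum_{y'\in Y}M(A,y')=\lambda(\{F=A\}),
\]
so $\{F=A\}\setminus D$ contains a set $S$ with $0<\lambda(S)\le\delta$. Sending $S$ to $y$ is an admissible extension of $T$, a contradiction. Hence $M_T=M$. In particular $\lambda(D)=1$, and we extend $T$ by a constant on $Z\setminus D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Put $P(x,y):=(\Phi(x),y)$, and let $\pi$ be any probability measure on $X\times Y$ with left marginal $\mu$. Then $P_\#\pi$ has left marginal $\Phi_\#\mu$ and the same right marginal as $\pi$. It gives the non-edges mass $\pi(\{c>\omega\})$, because $y\notin\Phi(x)$ means $c(x,y)>\omega$. Thus
\begin{equation}\label{eqn: key}
\pi\text{ is a plan of cost at most }\omega\iff P_\#\pi\text{ is a perfect matching of }G_\omega .
\end{equation}
This shows that (1) implies (2). It remains to write a given perfect matching $M$ as $P_\#\pi$, for some $\pi$ with left marginal $\mu$.

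If $\mu$ has no atoms, Lemma \ref{lem: greedy} gives $T:X\to Y$ with $(\Phi,T)_\#\mu=M$, and we take $\pi=(\Id,T)_\#\mu$. This proves the last assertion of the theorem.

For arbitrary $\mu$, let $\lambda$ be the product of $\mu$ and Lebesgue measure on $Z=X\times[0,1]$. It has no atoms, since a set of measure greater than $1/n$ meets at least two of the strips $X\times[\frac{k-1}n,\frac kn)$ in positive measure. Apply the lemma with $F(x,t)=\Phi(x)$, and let $\pi$ be the image of $\lambda$ under $(x,t)\mapsto(x,T(x,t))$. Its left marginal is $\mu$, and $P_\#\pi=(F,T)_\#\lambda=M$.
\end{proof}

\begin{rmk}
The explicit plan of \cite{BK} corresponds to a particular choice of $T$ in the last paragraph. For each $A$ with $\mu(X_A)>0$, cut $[0,1]$ into intervals $I_{A,y}$ of lengths $M(A,y)/\mu(X_A)$, and set $T=y$ on $X_A\times I_{A,y}$. The resulting $\pi$ is the plan in \cite[(2.2)]{BK}.
\end{rmk}

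\begin{rmk}
Theorem \ref{thm: main} contains Sierpi\'nski's theorem. Indeed, let $\mu$ have no atoms, and take $c\equiv0$, $\omega=0$, and $\nu=s\delta_{y_1}+(1-s)\delta_{y_2}$ with $0<s<1$. The plan $\mu\otimes\nu$ satisfies (1), so there is a map $T$ with $\mu(\{T=y_1\})=s$. Every self-contained proof must therefore establish this special case. The one above adds to the usual exhaustion proof of that case only the labels $(A,y)$, the equivalence \eqref{eqn: key}, and the passage to $X\times[0,1]$.
\end{rmk}

\begin{proof}[Proof of Corollary \ref{cor: optimal}]
Let $\omega=\mathcal W^c_\infty(\mu,\nu)$, and note that $\omega\ge\esssup_\mu\min_{y}c(\cdot,y)>-\infty$. If $\omega=\infty$, every plan is optimal, including $\mu\otimes\nu$. For atomless $\mu$, the theorem applied to the zero cost then provides one induced by a map.

If $\omega$ is finite, each $G_{\omega+1/n}$ has a perfect matching $M_n$ by the theorem, and a subsequence of $(M_n)$ converges entrywise to some $M$. Since $Y$ is finite, for each $x$ we have $\Phi_{\omega+1/n}(x)=\Phi_\omega(x)$ once $n$ is large. By dominated convergence, the weights of $G_{\omega+1/n}$ tend to those of $G_\omega$. All these graphs have the same edges, so $M$ is a perfect matching of $G_\omega$. Both claims now follow from Theorem \ref{thm: main}.
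\end{proof}

\end{document}
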